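# A Phase Transition for Local Shrinkage in High Dimensional Regression with a Perturbed Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Horseshoe regression shrinks every principal component by its own data-dependent amount, and it is known to beat ridge regression when the orthogonalized coefficients are sparse. We show that the benefit of such local shrinkage is unstable. Take any standardized $n\times p$ design with $p\asymp n$ and any coefficient vector of bounded norm, and perturb the design entries by Gaussian noise of size $\eta\gg n^{-1/2}$. After rescaling on $o(n)$ blocks, the orthogonalized least squares estimates become close to independent standard normal variables. A tuning-free rule with one shrinkage factor per block then predicts within $o(n)$ of every estimator based on the orthogonalized data, including every global-local prior under every tuning.

The result is non-asymptotic, and it assumes nothing about the spectrum of the design or the way its rows were sampled. We determine the minimax regret up to absolute constants. We also show that the threshold is sharp. Above it, the horseshoe loses order $n$ whenever a positive fraction of the components calls for intermediate shrinkage. At the threshold, it can win by order $n$.

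## 1 Introduction

In regression with more predictors than observations, a popular strategy is to rotate to principal components and then shrink. Global methods such as ridge regression let the amount of shrinkage depend on the singular value of a component. Global-local methods such as the horseshoe of Carvalho et al. [2010] also let it depend on the size of the estimated coefficient. Polson and Scott [2012] observed that this extra freedom improves prediction. Bhadra et al. [2019] proved an improvement over ridge for orthogonal designs with sparse orthogonalized coefficients. Deb [2021] extended the comparison to singular values in a narrow range, and asked about optimal tuning, other heavy-tailed priors, and prediction after model selection.

These results assume sparsity in a basis that is computed from the design. We ask how much local shrinkage can gain if the design carries a little noise. The model is

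$$y=\mu+\epsilon,\qquad \mu=\mu_0+X\beta,\qquad \epsilon\sim\mathcal N_n(0,\sigma^2I_n).\tag{1}$$

Here $X$ is $n\times p$ with $p\ge n\ge2$, the error $\epsilon$ is independent of $X$, and $\sigma$ is known. The vectors $\mu_0$ and $\beta$ are fixed and unknown. The leading example is $X=X_0+\eta G$, where $X_0$ is arbitrary and $G$ has independent standard normal entries. Taking $\mu_0=0$ gives the usual linear model. Taking $\beta=0$ covers measurement error, with an arbitrary mean response.

The predictive risk of a fit $\hat\mu$ for a fresh response at the same design is $n\sigma^2+\mathbb E\|\hat\mu-\mu\|^2$. We drop the first term.

Our answer depends on one number. With $\|X\|_*$ denoting the sum of the singular values, put

$$\Lambda^2=\Big(\frac1{\eta^2}+\frac{\|\beta\|^2}{\sigma^2}\Big)\,\mathbb E\|X\|_*^2,\qquad \rho=\min\{n,\sqrt\Lambda\}.\tag{2}$$

We construct a blockwise global estimator whose risk is within $C\sigma^2\rho$ of that of every estimator based on the orthogonalized data. No procedure has a guarantee of smaller order. In particular, the horseshoe can improve on blockwise global shrinkage by order $n$ exactly when $\Lambda$ is not $o(n^2)$.

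Section 2 gives the setup and discusses earlier work. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 The problem setup and a review of earlier literature

Throughout, $C$ and $c$ are positive constants that may change from line to line. They are absolute unless stated otherwise.

### 2.1 Shrinkage of the orthogonalized coefficients

Write $X=UDW^\top$ with $D=\operatorname{diag}(d_1,\dots,d_n)$ and $d_1>\dots>d_n>0$. The sign of each pair $(u_i,w_i)$ of singular vectors is chosen by an independent fair coin. Put

$$z=U^\top y,\qquad \theta=U^\top\mu,\qquad \zeta=U^\top\epsilon .$$

Then $z=\theta+\zeta$, and $\zeta\sim\mathcal N_n(0,\sigma^2I)$ is independent of $(U,d,W)$. When $\mu_0=0$ we have $\theta_i=d_i\alpha_i$ and $z_i=d_i\hat\alpha_i$, where $\alpha=W^\top\beta$ is the orthogonalized coefficient and $\hat\alpha$ is its least squares estimate.

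**Definition 1** (Orthogonalized estimator). *An orthogonalized estimator is a fit $\hat\mu=Uf(d,z)$, where $f$ is any measurable map into $\mathbb R^n$. Its risk is $R(f)=\mathbb E\|f(d,z)-\theta\|^2$. We write $R^*=\inf_fR(f)$.*

The class contains ridge regression, principal component regression, partial least squares and the thresholding rules of Silin and Fan [2022]. It also contains the posterior mean under any prior on $\alpha$. For the global-local prior $\alpha_i\sim\mathcal N(0,\sigma^2\tau^2\lambda_i^2)$ with i.i.d. $\lambda_i$, the posterior mean is

$$f_i=w_{\tau d_i}(z_i/\sigma)\,z_i,\qquad w_s(x)=1-\mathbb E\Big[\frac1{1+s^2\lambda^2}\,\Big|\,x\Big],\qquad x\mid\lambda\sim\mathcal N(0,1+s^2\lambda^2).\tag{3}$$

The infimum $R^*$ allows $f$ to depend on $\mu_0$, $\beta$ and the law of $X$. It is attained by $f^*=\mathbb E[\theta\mid d,z]$, and

$$R(f)-R^*=\mathbb E\|f-f^*\|^2.\tag{4}$$

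### 2.2 Smooth designs

**Definition 2** (Smooth design). *The design is $\eta$-smooth if $\mathbb E\|X\|_F^2<\infty$ and $X$ has a positive density $q$ on $\mathbb R^{n\times p}$ for which*

$$\Psi(X)=\eta^2\log q(X)+\tfrac12\|X\|_F^2$$

*is convex.*

The matrix $\eta G$ is $\eta$-smooth. So is any square integrable matrix with independent entries whose log-densities have second derivative at least $-\eta^{-2}$, such as suitably scaled logistic noise.

Averages of log-convex functions are log-convex. Hence adding *any* independent square integrable matrix $X_0$ preserves $\eta$-smoothness. The matrix $X_0$ may be deterministic, ill-conditioned or non-Gaussian, and its rows may be dependent. Factor models with Gaussian idiosyncratic errors are a special case.

From now on $X$ is $\eta$-smooth, and $\Lambda$ and $\rho$ are given by (2).

### 2.3 Comparison with earlier work

Several recent papers optimize over spectral filters, which are linear in $y$. Lecoiu et al. [2026] identify the optimal filter for spiked covariances. Lu et al. [2026] attain the oracle filter risk adaptively for general covariances. Kim et al. [2026] compare principal component regression with all monotone filters. Lower bounds for rotation invariant methods appear in Warmuth et al. [2024] for rotationally symmetric inputs, and in Ayme and Loureiro [2025] for linear rules. In spiked covariance estimation, Donoho et al. [2018] prove that scalar shrinkage is optimal among all equivariant procedures. Our comparison class contains all nonlinear functions of $(d,z)$, and our design needs no sampling model.

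The closest probabilistic results concern eigenvectors under Dyson Brownian motion. Bourgade and Yau [2017], Bourgade et al. [2017] and Benigni [2020] prove asymptotic normality of individual eigenvector projections. The onset of delocalization is studied by von Soosten and Warzel [2019]. These works assume a regular initial spectrum and noise exceeding the critical size by a power of $n$. Our normal approximation is an average over components, but it needs neither assumption.

We also borrow several ideas. Perturbing a worst-case input is the smoothed analysis of Spielman and Teng [2004]. Blockwise shrinkage goes back to Efromovich and Pinsker [1984]; see also Cavalier and Tsybakov [2001]. The number of blocks is selected by the method of Lepski [1990]. Our entropy comparison on blocks is in the spirit of Guo et al. [1988], and the ordering argument in Appendix A.3 resembles that of Sheena and Takemura [1992].

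## 3 Main ideas and results

The main idea is an approximate symmetry. Rotating singular vectors whose singular values are close hardly changes the law of a smooth design. Inside such a group, the individual coordinates of $z$ therefore carry almost no information that a nonlinear rule could use.

### 3.1 Blockwise global shrinkage

Let $K$ range over the powers of two in $[\log_2n,\,2n)$. For $K<n$, cut $\{1,\dots,n\}$ from left to right into intervals $\{a,\dots,b\}$, each time taking the largest $b$ with

$$(b-a+1)(d_a-d_b)\le \frac{a\,\|X\|_*}{K^3}.\tag{5}$$

Let $\mathcal B_K$ be the common refinement of these partitions over all levels $K'\le K$. For the single level $K\ge n$, let $\mathcal B_K$ consist of singletons. The partitions are nested and depend only on $d$.

**Lemma 1.** *The partition $\mathcal B_K$ has at most $8K$ blocks, and each block satisfies (5).*

On a block $B$ of size $m_B$ we use the $g$-prior tuned by Stein's unbiased risk estimate:

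$$(\hat f_K)_B=\hat c_Bz_B,\qquad \hat c_B=\Big(1-\frac{m_B\sigma^2}{\|z_B\|^2}\Big)_+.$$

Let $\hat K$ be the smallest level $K$ such that $\|\hat f_{K'}-\hat f_K\|^2\le1000\,\sigma^2K'$ for all levels $K'>K$. Our estimator is $\hat f=\hat f_{\hat K}$. It does not use $\eta$.

For the analysis, let $K^*$ be the smallest level that is at least $\rho$. Appendix A.3 shows that $K^*\le4\rho$.

### 3.2 Distribution of the orthogonalized coefficients

**Theorem 1.** *Fix a level $K$. Given $(U,d,W)$, let $O$ be block diagonal, with independent Haar orthogonal matrices on the blocks of $\mathcal B_K$. Then*

$$\mathrm{KL}\big(\mathcal L(U,d,W)\,\big\|\,\mathcal L(UO,d,WO)\big)\le\frac{\mathbb E\|X\|_*^2}{4\eta^2K^3}.$$

**Theorem 2.** *Define the studentized coefficients by $t_B=\sqrt{m_B}\,z_B/\|z_B\|$ for $B\in\mathcal B_{K^*}$. On an extension of the probability space there is a vector $\xi\sim\mathcal N_n(0,I)$, independent of $\big(d,(\|z_B\|)_B\big)$, such that*

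$$\mathbb E\|t-\xi\|^2\le C\rho .$$

*Remark 1.* When $\rho=o(n)$, the coefficients can still vary greatly in size from block to block, but within blocks they look Gaussian on average. This is consistent with the simulations of Deb [2021]. There a sparse $\alpha$ is imposed in the basis of the realized design, so $\beta=W\alpha$ depends on the noise in $X$.

### 3.3 Predictive performance for a general design

The following is our main result.

**Theorem 3.** *For every $\eta$-smooth design and all $\mu_0$ and $\beta$,*

$$R(\hat f)\le R^*+C\sigma^2\min\{n,\sqrt\Lambda\}.$$

*The expected number of blocks used by $\hat f$ is at most $C\min\{n,\sqrt\Lambda\}$.*

*Remark 2.* Call the design standardized if $\mathbb E\|X\|_F^2\le np$. In that case $\mathbb E\|X\|_*^2\le n^2p$. The regret is then $o(n\sigma^2)$ whenever

$$\eta\gg\sqrt p/n\qquad\text{and}\qquad\|\beta\|/\sigma\ll n/\sqrt p .$$

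For $p\asymp n$, perturbations slightly larger than $n^{-1/2}$ suffice. The horseshoe may still beat ordinary ridge regression, because the best block weights need not follow the ridge profile. Theorem 3 says that $o(n)$ global shrinkage factors recover all of that gain, up to $o(n\sigma^2)$.

### 3.4 Comparison with horseshoe, three-parameter Beta and generalized double Pareto regression

Call a local prior *regular* if $\log\lambda$ has a density whose logarithm is concave and Lipschitz on $\mathbb R$.

For the three-parameter Beta prior of Armagan et al. [2011], this density is proportional to $e^{2a\ell}(1+e^{2\ell})^{-(a+b)}$. That prior is therefore regular, and $a=b=1/2$ gives the horseshoe. The generalized double Pareto prior of Armagan et al. [2013] is also regular. For it, $\log\lambda$ is a sum of two independent log-concave variables, one with an exponential left tail and one with an exponential right tail.

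**Theorem 4.** *Fix a regular local prior and $\delta\in(0,1/2)$. Let $N_\delta$ be the number of coordinates lying in blocks $B\in\mathcal B_{K^*}$ with $\hat c_B\in[\delta,1-\delta]$. Let $f$ be the estimator (3), with $\tau>0$ any measurable function of $(d,z)$. Then*

$$R(f)-R(\hat f)\ge\sigma^2\big(c\,\mathbb EN_\delta-C\rho\big),$$

*where $c$ and $C$ depend only on the prior and on $\delta$. The same holds if every weight that is at most $1/2$ is replaced by zero.*

*Remark 3.* Thus, if $\Lambda=o(n^2)$ and a positive fraction of the components receives intermediate shrinkage, local shrinkage loses order $n$. Tuning $\tau$ by Stein's risk estimate, by marginal likelihood or by the true risk does not prevent this. The last sentence of the theorem covers the post-selection estimator suggested by Deb [2021], which uses the selection rule studied by Ghosh et al. [2016].

### 3.5 Sharpness of the rate and of the threshold

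Let $\mathcal C(L)$ be the set of instances of (1) with $\mu_0=0$, a smooth design and $\Lambda\le L$.

**Theorem 5.** *Suppose that $L\ge4n\sqrt p$.*

*(a) For $n$ larger than an absolute constant,*

$$c\,\sigma^2\min\{n,\sqrt L\}\ \le\ \inf_{\hat\mu}\sup_{\mathcal C(L)}\big\{\mathbb E\|\hat\mu-\mu\|^2-R^*\big\}\ \le\ C\sigma^2\min\{n,\sqrt L\},$$

*where the infimum is over all measurable functions of $(X,y)$.*

*(b) Let $n\to\infty$ with $L\ge c_0n^2$ for a fixed $c_0>0$, and let $J_n=o(n)$. For large $n$, some instance in $\mathcal C(L)$ and some deterministic $\tau$ give*

$$R(\text{horseshoe})\le\mathbb E\min_{w}\sum_{i=1}^n(w_iz_i-\theta_i)^2-c_1\sigma^2n .$$

*The minimum is over all $w\in[0,1]^n$ that are piecewise constant with at most $J_n$ pieces, and $c_1>0$ depends only on $c_0$.*

*Remark 4.* The condition $L\ge4n\sqrt p$ only leaves room in the class for the noise matrix itself. The instances in the proof have the form $X_0+\eta G$ with $X_0$ deterministic. For $p=n$ and $L=c_0n^2$, they rescale to standardized designs with $\eta\asymp n^{-1/2}$, and the implied constant tends to infinity as $c_0\to0$. So the condition $\eta\gg n^{-1/2}$ in Remark 2 cannot be weakened.

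## 4 Conclusion

We have determined when local shrinkage of principal components can improve prediction by order $n$ in a perturbed design. If $\Lambda=o(n^2)$, blockwise global shrinkage is asymptotically as good as every orthogonalized estimator. If $\Lambda$ is of order $n^2$ or larger, a positive fraction of the principal components can be stable, and the horseshoe can exploit them. The minimax regret is of exact order $\sigma^2\min\{n,\sqrt\Lambda\}$.

The results concern prediction at the observed design and priors on the orthogonalized coefficients. They do not cover priors on the original coordinates of $\beta$, and we have not optimized the constants. Discrete perturbations and prediction at new design points are natural next questions.

## A Appendix

Dividing $y$, $\mu_0$ and $\beta$ by $\sigma$, we assume throughout that $\sigma=1$.

### A.1 Standard facts

**(F1)** For bounded $F$, we have $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$.

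**(F2)** Any law $P$ on $\mathbb R^n$ can be coupled to $\mathcal N_n(0,I)$ with mean squared distance at most $2\,\mathrm{KL}(P\|\mathcal N_n(0,I))$ (Talagrand [1996]).

**(F3)** Let $\zeta$ be standard normal, and let $F$ be a vector field with $F(\zeta)$ and its weak derivative square integrable. Then $\mathbb E(\langle\zeta,F\rangle-\operatorname{div}F)^2=\mathbb E\|F\|^2+\mathbb E\operatorname{tr}[(\nabla F)^2]$ (Bellec and Zhang [2021]).

**(F4)** A function $F$ of a standard normal vector satisfies $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$. If $F$ is 1-Lipschitz, then $\mathbb P(F-\mathbb EF>x)\le e^{-x^2/2}$. Also $\mathbb E\|G\|_{\rm op}\le\sqrt n+\sqrt p$.

**(F5)** If $u$ is uniform on the unit sphere of $\mathbb R^N$, then $\mathbb Ee^{\langle h,u\rangle}\le e^{\|h\|^2/(2N)}$. A chi variable satisfies $\mathbb E(\chi_m-\sqrt m)^2\le2$.

**(F6)** Let $y\sim\mathcal N(H\omega,I)$. Suppose the entries of $\omega$ are i.i.d. with a compactly supported $C^1$ density of Fisher information $I_0$. Then every estimator satisfies $\mathbb E(\hat\omega-\omega)(\hat\omega-\omega)^\top\succeq(H^\top H+I_0I)^{-1}$ (Van Trees [1968]).

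**(F7)** Let $\varphi$ be $C^1$ and let $A$ be symmetric with eigenvalues $x_a$. In an eigenbasis of $A$, the derivative of $A\mapsto\varphi(A)$ multiplies entry $(a,b)$ by the divided difference $\varphi[x_a,x_b]$ (Bhatia [1997], Theorem V.3.3).

### A.2 Proof of Lemma 1

*Proof.* Condition (5) passes to subintervals and holds for singletons. It therefore suffices to show that the left-to-right partition at a level $K<n$ has at most $4K$ blocks. Summing over the dyadic levels then gives $8K$.

Consider a block other than the last. Let it start at $a$ and have length $m$, so that the next block starts at $a'=a+m$. Put

$$x=\frac{a(d_a-d_{a'})}{\|X\|_*},\qquad x'=\frac1a-\frac1{a'}.$$

By maximality, $(m+1)(d_a-d_{a'})>a\|X\|_*/K^3$, and hence $xm/a^2>1/(2K^3)$. If $m\le a$, then $x'\ge m/(2a^2)$, so $xx'>1/(4K^3)$.

Over the blocks with $a\ge K$ we have $\sum x'\le1/K$. We also have $\sum x\le1$, because $\sum_{i<n}i(d_i-d_{i+1})\le\|X\|_*$. By the Cauchy–Schwarz inequality, at most $2K$ such blocks have $m\le a$.

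At most $K-1$ blocks have $a<K$. At most $\log_2n\le K$ have $m>a$, since then $a'>2a$. Adding the last block gives at most $4K$. □

### A.3 Proof of Theorem 1

*Proof.* Let $Y=\nabla\Psi(X)$, which exists almost surely. Convexity gives, for every matrix $H$,

$$\eta^2\log\frac{q(X+H)}{q(X)}\ge\langle Y-X,H\rangle-\tfrac12\|H\|_F^2.\tag{6}$$

For fixed $H$ this yields $\mathbb Ee^{\langle Y-X,H\rangle/\eta^2}\le e^{\|H\|_F^2/(2\eta^2)}$, so $Y$ is square integrable. If $\|X'\|_F=\|X\|_F$, then (6) reads

$$\eta^2\log\frac{q(X)}{q(X')}\le\langle Y,X-X'\rangle.\tag{7}$$

Lebesgue measure is invariant under left and right rotations. Hence, given $d$, the pair $(U,W)$ has density proportional to $q(UDW^\top)$ with respect to the product of the uniform measures. Define $g_i=\mathbb E[u_i^\top Yw_i\mid d]$.

**(I) The $g_i$ are ordered.** Let $D'$ be $D$ with $d_i$ and $d_j$ interchanged. The functions $q(UDW^\top)$ and $q(UD'W^\top)$ have the same integral over $(U,W)$. Nonnegativity of relative entropy and (7) give

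$$0\le\eta^2\,\mathbb E\Big[\log\frac{q(UDW^\top)}{q(UD'W^\top)}\,\Big|\,d\Big]\le(d_i-d_j)(g_i-g_j).$$

Replacing $d_i$ by $-d_i$ instead gives $0\le2d_ig_i$. Thus $g_1\ge\dots\ge g_n\ge0$.

**(II) Their sum is controlled.** The function $\Phi(X)=\frac12\|X\|_*^2$ is convex. It is smooth on matrices of full rank, where $\nabla\Phi=\|X\|_*UW^\top$. For $s>0$, the map $X\mapsto X+s\nabla\Phi(X)$ is injective and has Jacobian at least one. Therefore

$$\mathbb E\big[q(X+s\nabla\Phi)/q(X)\big]\le1.$$

Apply Jensen's inequality and (6), divide by $s$, and let $s\downarrow0$. This gives $\mathbb E\langle Y-X,\nabla\Phi\rangle\le0$, that is,

$$\mathbb E\Big[\|X\|_*\sum_ig_i\Big]\le\mathbb E\|X\|_*^2.\tag{8}$$

**(III) The entropy bound.** Let $\bar D=\operatorname{diag}(\bar d_i)$ be $D$ averaged over each block, so that $\int ODO^\top\,\mathrm dO=\bar D$. Given $d$, the density of $(UO,WO)$ is proportional to $\int q(UODO^\top W^\top)\,\mathrm dO$, with the same normalizing constant as before. By Jensen's inequality and (7), the relative entropy in the theorem is at most

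$$\mathbb E\int\log\frac{q(UDW^\top)}{q(UODO^\top W^\top)}\,\mathrm dO\ \le\ \eta^{-2}\,\mathbb E\sum_i(d_i-\bar d_i)g_i .$$

A covariance is at most one quarter of the product of the two ranges. For a block $B=\{a,\dots,b\}$, step (I) and (5) therefore give

$$\sum_{i\in B}(d_i-\bar d_i)g_i\le\frac{m_B}4(d_a-d_b)(g_a-g_b)\le\frac{\|X\|_*}{4K^3}\,a(g_a-g_b).$$

By (I) again, $\sum_Ba(g_a-g_b)\le\sum_{i<n}i(g_i-g_{i+1})\le\sum_ig_i$. Inequality (8) completes the proof. □

We also verify that $K^*\le4\rho$. Repeat step (II) with the map $X\mapsto(1+s)X$, whose Jacobian is $(1+s)^{np}$. This gives $\mathbb E\langle Y-X,X\rangle\le-np\eta^2$. Since $\mathbb E\langle Y,X\rangle=\mathbb E\sum_id_ig_i\ge0$, we obtain $\mathbb E\|X\|_F^2\ge np\eta^2$, and so $\Lambda\ge n$. Thus $\log_2n\le2\sqrt n\le2\rho$, and $K^*\le2\max\{\rho,\log_2n\}\le4\rho$.

### A.4 Proof of Theorem 2

*Proof.* Work at level $K=K^*$, where there are at most $32\rho$ blocks. Put

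$$\bar\theta=U^\top\mu_0+\bar DW^\top\beta .$$

Because $\bar D$ commutes with $O$, replacing $(U,W)$ by $(UO,WO)$ turns $\bar\theta$ into $O^\top\bar\theta$. Let $P$ be the law of $(d,\bar\theta,z)$. Let $Q$ be the law of $(d,O^\top\bar\theta,O^\top\bar\theta+\zeta)$, with $O$ drawn independently of $\zeta$. We claim that

$$\mathrm{KL}(P\|Q)\le\rho,\qquad\mathbb E\|\theta-\bar\theta\|^2\le2\rho.\tag{9}$$

If $K\ge n$, the blocks are singletons and both left sides vanish, by our sign convention. Otherwise $K\ge\sqrt\Lambda$. On a block with $m_B\ge2$, condition (5) gives $d_a-d_b\le a\|X\|_*/(2K^3)$. Also $d_a-d_b\le d_a\le\|X\|_*/a$. Multiplying these bounds, we obtain

$$\|\theta-\bar\theta\|^2\le\frac{\|\beta\|^2\|X\|_*^2}{2K^3}.$$

Given $(U,d,W)$, the vector $z$ is $\mathcal N_n(\theta,I)$. Theorem 1, together with the chain rule, data processing and convexity for relative entropy, gives

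$$\mathrm{KL}(P\|Q)\le\frac{\mathbb E\|X\|_*^2}{4\eta^2K^3}+\frac12\mathbb E\|\theta-\bar\theta\|^2\le\frac{\Lambda^2}{4K^3}\le\frac K4\le\rho .$$

This proves both parts of (9).

Let $\mathcal F$ be generated by $d$ and the norms $\|z_B\|$. Under $Q$, given $\mathcal F$, the directions $z_B/\|z_B\|$ are independent and uniform. Multiply them by fresh independent $\chi_{m_B}$ variables to obtain a vector $t'$. Under $Q$, this vector is standard normal given $\mathcal F$.

Hence, under $P$, the conditional law of $t'$ given $\mathcal F$ has expected relative entropy at most $\rho$ with respect to $\mathcal N_n(0,I)$. Applying (F2) conditionally produces a standard normal $\xi$, independent of $\mathcal F$, with $\mathbb E\|t'-\xi\|^2\le2\rho$. Finally, (F5) gives $\mathbb E\|t-t'\|^2\le64\rho$. □

### A.5 Proof of Theorem 3

*Proof.* We first show that

$$\mathbb E\|\hat f_{K^*}-f^*\|^2\le C\rho.\tag{10}$$

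On each block we split the difference into its component along $z_B$ and its component orthogonal to $z_B$.

**(I) The component along $z_B$.** Write $m=m_B$ and $r=\|z_B\|$. Since $f^*=z-\mathbb E[\zeta\mid d,z]$, the signed length of this component is $\mathbb E[x-\hat x\mid d,z]$, where

$$x=\langle\zeta_B,z_B\rangle/r,\qquad\hat x=\min\{r,m/r\}.$$

We bound $\mathbb E(x-\hat x)^2$ conditionally on $(U,d,W)$. If $m\le2$, the bounds $|x|\le\|\zeta_B\|$ and $\hat x\le\sqrt m$ show that it is at most 8.

Let $m\ge3$. The variable $r$ is stochastically larger than $\chi_m$, so $\mathbb Er^{-2}\le1/(m-2)$. Applying (F3) to $F=z_B/r$ gives

$$\mathbb E\Big(x-\frac{m-1}r\Big)^2=1+(m-1)\,\mathbb Er^{-2}\le3 .$$

Moreover $|\hat x-(m-1)/r|\le1/r+(m/r-r)_+$. The last term decreases in $r$, so

$$\mathbb E(m/r-r)_+^2\le\mathbb E(m/\chi_m-\chi_m)^2=\frac{2m}{m-2}\le6 .$$

Thus each block contributes at most $(\sqrt3+1+\sqrt6)^2<27$, and the total is at most $C\rho$.

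**(II) The orthogonal component.** Let $\perp$ denote blockwise projection orthogonal to $z_B$. We have $\hat f_{K^*}^\perp=0$, so we must bound $\mathbb E[\theta^\perp\mid d,z]$. Put

$$v=\bar\theta-z,\qquad\tilde v_B=v_B^\perp\,\mathbb 1\{\|v_B\|^2\le4m_B\},\qquad h=\mathbb E_P[\tilde v\mid d,z].$$

Under $Q$, given $d$, the law of $(v,z)$ is invariant under simultaneous block rotations. Condition further on $z$ and on all the numbers $\|v_B\|$ and $\langle v_B,z_B\rangle$. For $m_B\ge2$, the vectors $\tilde v_B$ are then independent and uniform on spheres of radius at most $2\sqrt{m_B}$, in spaces of dimension $m_B-1$. For $m_B=1$ they vanish. By (F5), for every $s$,

$$\mathbb E_Q\exp\big(s\langle h,\tilde v\rangle-4s^2\|h\|^2\big)\le1 .$$

Under $P$ we have $\mathbb E\langle h,\tilde v\rangle=\mathbb E\|h\|^2$. Taking $s=1/8$ in (F1) and using (9) gives $\mathbb E\|h\|^2\le16\rho$.

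It remains to bound $\theta^\perp-\tilde v=(\theta-\bar\theta)^\perp+(v^\perp-\tilde v)$. Since $v=\bar\theta-\theta-\zeta$,

$$\|v_B^\perp-\tilde v_B\|\le2\big(\|v_B\|-\sqrt{m_B}\big)_+\le2\big|\|\zeta_B\|-\sqrt{m_B}\big|+2\|\theta_B-\bar\theta_B\|.$$

By (F5) and (9), $\mathbb E\|\theta^\perp-\tilde v\|^2\le C\rho$. This proves (10).

**(III) The choice of level.** Let $K\ge K^*$, and let $A\in\mathcal B_K$ lie inside $B\in\mathcal B_{K^*}$. Write $s_A=\|z_A\|^2/m_A$, define $s_B$ likewise, and put $x=\sqrt{s_A/s_B}=\|t_A\|/\sqrt{m_A}$. Then

$$\|(\hat f_K-\hat f_{K^*})_A\|=\sqrt{m_As_A}\,\Big|\frac1{s_A\vee1}-\frac1{s_B\vee1}\Big| .$$

The right side is at most $\sqrt{m_A}(x-1/x)$ if $x\ge1$, and at most $\sqrt{m_A}(1-x^2)$ if $x<1$. In both cases it is at most $2\big|\|t_A\|-\sqrt{m_A}\big|$. With $\xi$ from Theorem 2, it follows that

$$\|\hat f_K-\hat f_{K^*}\|^2\le8\|t-\xi\|^2+8V_K^2,\qquad V_K^2=\sum_{A\in\mathcal B_K}\big(\|\xi_A\|-\sqrt{m_A}\big)^2 .$$

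Given $d$, the variable $V_K$ is a 1-Lipschitz function of $\xi$. Its mean is at most $4\sqrt K$, by Lemma 1 and (F5). Hence (F4) gives $\mathbb E(V_K^2-25K)_+\le Ce^{-K/4}$. Define

$$\Xi=8\|t-\xi\|^2+8\sum_K(V_K^2-25K)_+ .$$

Then $\mathbb E\,\Xi\le C\rho$, and $\|\hat f_K-\hat f_{K^*}\|^2\le\Xi+200K$ for all $K\ge K^*$.

If $\hat K\le K^*$, the definition of $\hat K$ gives $\|\hat f-\hat f_{K^*}\|^2\le1000K^*$. If $\hat K>K^*$, then the level $\hat K/2\ge K^*$ was rejected. So some $K'\ge\hat K$ satisfies

$$1000K'<\|\hat f_{K'}-\hat f_{\hat K/2}\|^2\le4\Xi+600K'.$$

In that case $\hat K\le\Xi/100$ and $\|\hat f-\hat f_{K^*}\|^2\le3\Xi$.

Combining the two cases gives $\mathbb E\hat K\le C\rho$ and $\mathbb E\|\hat f-\hat f_{K^*}\|^2\le C\rho$. The theorem follows from (4), (10) and Lemma 1. □

### A.6 Proof of Theorem 4

*Proof.* Constants may now depend on the prior and on $\delta$.

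**(I) The weight function.** Put $\ell=\log(s\lambda)$ and $\kappa=1/(1+e^{2\ell})$. The likelihood of $x$ is proportional to $\kappa^{1/2}e^{-\kappa x^2/2}$. Hence $w_s$ is even and

$$w_s'(x)=x\operatorname{Var}(\kappa\mid x).$$

Changing $s$ translates a log-concave prior on $\ell$. Such a family has monotone likelihood ratio, so $w_s(x)$ is nondecreasing in $s$.

For $|x|\le3/\sqrt\delta$, the posterior log-density of $\ell$ is Lipschitz with a constant not depending on $s$. The posterior density is therefore bounded by a constant.

Suppose that $w_s(x)\in[\delta/2,1-\delta/2]$. For $r\le\delta/4$, the event $|\kappa-\mathbb E[\kappa\mid x]|\le r$ confines $\ell$ to an interval of length at most $8r/\delta$. For a small constant $r$, this event has posterior probability at most $1/2$. So there is a constant $c_2>0$, not depending on $s$, such that

$$w_s'(x)\ge c_2\quad\text{whenever }1\le x\le3/\sqrt\delta\text{ and }w_s(x)\in[\delta/2,1-\delta/2].\tag{11}$$

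**(II) Good pairs.** Split each block counted by $N_\delta$ into disjoint pairs $(i,i+1)$, leaving out at most one index. There are at least $(N_\delta-32\rho)/2$ pairs, and their positions are independent of $\xi$. Call a pair good if $|t_i|\in[3,4]$ and $|t_{i+1}|\in[1,2]$.

A pair is good whenever $\xi_i\in[3.25,3.75]$, $\xi_{i+1}\in[1.25,1.75]$, and both coordinates of $t-\xi$ are at most $1/4$ in absolute value. By Theorem 2, the expected number of good pairs is at least $c\,\mathbb EN_\delta-C\rho$.

Fix a good pair in a block $B$. Put $s=\tau d_{i+1}$ and $x_0=\|z_B\|/\sqrt{m_B}$, so that $1\le x_0\le1/\sqrt\delta$. Suppose that both weights used by $f$ on this pair lie within $\Gamma\le\delta/2$ of $\hat c_B$. Then neither has been replaced by zero. Monotonicity in $x$ and in $s$ gives

$$\hat c_B-\Gamma\le w_s(2x_0)\le w_s(3x_0)\le\hat c_B+\Gamma .$$

By (11), this forces $2\Gamma\ge c_2$. Since $|z_i|,|z_{i+1}|\ge1$, each good pair contributes at least a positive constant to $\|f-\hat f_{K^*}\|^2$, whatever the value of $\tau$.

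Finally, (4), (10) and Theorem 3 give

$$R(f)-R(\hat f)\ge\tfrac12\mathbb E\|f-\hat f_{K^*}\|^2-C\rho\ge c\,\mathbb EN_\delta-C\rho.\qquad\square$$

### A.7 Proof of Theorem 5

The upper bound in part (a) is Theorem 3. For the remaining claims, let $\gamma>0$ be a small absolute constant. The constants $C$ and $c$ below do not depend on $\gamma$. Put

$$k=\lfloor\gamma\min\{n,\sqrt L\}\rfloor,\qquad S=\frac L{4k},\qquad s_j=Se^{-j/k},\qquad\Delta=\frac S{8k}.$$

Then $S\ge\sqrt p/\gamma$ and $\Delta\ge1/(32\gamma^2)$.

Let $X=X_0+G$, where $X_0$ has diagonal entries $s_1,\dots,s_k$ and all other entries zero. This design is 1-smooth, and

$$(\mathbb E\|X\|_*^2)^{1/2}\le kS+n\sqrt p\le L/2.$$

Every $\beta$ with $\|\beta\|^2\le3$ therefore gives an instance in $\mathcal C(L)$. By (F4), the event $\mathcal G=\{\|G\|_{\rm op}\le S/8\}$ fails with probability at most $e^{-cp/\gamma^2}$. We write $e_j$ for the coordinate vectors.

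**Lemma 2.** *There is a deterministic permutation $j(\cdot)$ of $\{1,\dots,k\}$ such that $\mathbb E[1-\langle u_i,e_{j(i)}\rangle^2]\le C\gamma^2$ for all $i\le k$.*

*Proof.* **(I) The singular values are separated.** Let $M_i=\mathbb Ed_i$. By Weyl's inequality, $M_i\ge S/e-2\sqrt p\ge S/3$ for $i\le k$.

Let $X_1$ be $X_0$ with row $k$ deleted, let $G_1$ be a standard Gaussian matrix of the same size, and put $r=e^{-1/k}$. After row $k$ of $X$ is deleted, the singular values are distributed as those of $X_1+G_1$. After row 1 is deleted, they are distributed as those of

$$rX_1+G_1=r(X_1+G_1)+(1-r)G_1.$$

Interlacing and Weyl's inequality give $M_{i+1}\le rM_i+2(1-r)\sqrt p$. Hence, for $i<k$,

$$M_i-M_{i+1}\ge(1-r)S/4\ge\Delta .$$

**(II) The spectral projections are concentrated.** Fix $i\le k$. Choose a smooth function $\varphi$ with $0\le\varphi\le1$ and $|\varphi'|\le8/\Delta$, equal to one within $\Delta/4$ of $M_i$ and to zero beyond distance $\Delta/2$.

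Let $\mathcal X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Its eigenvalues $x_a$ are the numbers $\pm d_j$ together with zeros. The matrix $\Pi=U\varphi(D)U^\top$ is twice the upper left block of $\varphi(\mathcal X)$. By (F4) and (F7),

$$\mathbb E\|\Pi-\mathbb E\Pi\|_F^2\le C\,\mathbb E\sum_{a,b}\varphi[x_a,x_b]^2 .$$

A summand vanishes unless one of the two eigenvalues, say $x_a$, lies in the support of $\varphi$. In that case it is at most $C(\Delta+|x_b-M_i|)^{-2}$. By step (I),

$$Z:=\sum_{b\le k}\Big(1+\frac{|d_b-M_i|}\Delta\Big)^{-2}\le\sum_{b\le k}\frac{(1+|d_b-M_b|/\Delta)^2}{(1+|b-i|)^2}.$$

Each $d_b$ is 1-Lipschitz in $G$, so (F4) and Minkowski's inequality give $\mathbb EZ^2\le C$.

On $\mathcal G$, all eigenvalues other than $d_1,\dots,d_k$ are at distance at least $S/5$ from $M_i$. Moreover, at most $CZ$ eigenvalues lie in the support of $\varphi$. The double sum is then at most $CZ(Z/\Delta^2+p/S^2)$. Outside $\mathcal G$ it is at most $Cp^2/\Delta^2$. Altogether,

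$$\mathbb E\|\Pi-\mathbb E\Pi\|_F^2\le C\gamma^2.$$

**(III) They are coordinate projections.** Changing the signs of row $j$ and column $j$ together preserves the law of $X$. Hence $\mathbb E\Pi$ is diagonal.

Let $\mathcal E$ be the event that $\mathcal G$ holds and $|d_b-M_b|\le\Delta/4$ for all $b\le k$ with $|b-i|\le1$. Then $\mathbb P(\mathcal E)\ge1-C\gamma^2$, and $\Pi=u_iu_i^\top$ on $\mathcal E$. Some outcome in $\mathcal E$ therefore gives a unit vector $u$ with $\|uu^\top-\mathbb E\Pi\|_F^2\le C\gamma^2$.

The off-diagonal entries show that $1-\sum_j\langle u,e_j\rangle^4\le C\gamma^2$. So $\langle u,e_j\rangle^2\ge1-C\gamma^2$ for some $j=j(i)$. We have $j(i)\le k$, because on $\mathcal E$ the coordinates of $u_i$ beyond $k$ are at most $\|G\|_{\rm op}/d_i<1/2$ in absolute value.

The triangle inequality now gives $\mathbb E\|\Pi-e_je_j^\top\|_F^2\le C\gamma^2$. On $\mathcal E$ this squared norm equals $2(1-\langle u_i,e_j\rangle^2)$, which yields the stated bound. The map $j(\cdot)$ is injective because $\sum_i\langle u_i,e_j\rangle^2=1$. □

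*Proof of Theorem 5.* Let $\omega_1,\dots,\omega_k$ be i.i.d., centered, with variance at most 100, and independent of $(X,\epsilon)$. Put $\beta_j=\omega_j/s_j$ for $j\le k$, and $\beta_j=0$ otherwise. Expectations now also average over $\omega$.

The losses of the estimators used below do not depend on the signs of the singular vectors. We may therefore choose these signs so that $\langle u_i,e_{j(i)}\rangle\ge0$. Let $\tilde\omega=(\omega_{j(1)},\dots,\omega_{j(k)},0,\dots,0)$. Then

$$U(\theta-\tilde\omega)=\sum_{i\le k}\omega_{j(i)}(e_{j(i)}-u_i)+G\beta .$$

Since $\mathbb E\|G\beta\|^2\le Cnk/S^2$, Lemma 2 gives

$$\mathbb E\|\theta-\tilde\omega\|^2\le C\gamma^2k.\tag{12}$$

**Part (a).** Give $\omega_j$ the density $\frac1{10}\cos^2(\pi x/20)$ on $[-10,10]$, whose Fisher information is $\pi^2/100$. Then $\|\beta\|^2\le Ck/S^2\le3$.

For each fixed $\omega$, the rule $f_i=z_i\mathbb 1\{|\tilde\omega_i|>1\}$ is an orthogonalized estimator. Also

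$$\mathbb E\min\{\omega_1^2,1\}\le1-\tfrac2{15}\cos^2(\pi/20)\le0.87.$$

By (12), the prior average of $R^*$ is at most $(0.87+C\gamma)k$.

Given $X$, we have $\mu=H\omega$, where the singular values $h_1,\dots,h_k$ of $H$ lie within $e\|G\|_{\rm op}/S$ of one. The Bayes estimate of $\mu$ is $H$ times that of $\omega$. By (F6), every $\hat\mu$ satisfies

$$\mathbb E\|\hat\mu-\mu\|^2\ge\mathbb E\sum_{j\le k}\frac{h_j^2}{h_j^2+\pi^2/100}\ge(0.91-C\gamma)k .$$

For small $\gamma$ the average regret is at least $0.02k$, which proves (a).

**Part (b).** Now $k\asymp n$. Let $\omega_j=\pm\sqrt{10/\nu}$ with probability $\nu/2$ each, and $\omega_j=0$ otherwise. Take $\tau=s/S$. The constants $s$ and $\nu$ are chosen below. For large $n$ we have $\|\beta\|^2\le C/(\nu k)\le3$.

On $\mathcal G$, we have $\tau d_i\le2s$ for all $i$, and $\tau d_i\ge s/5$ for $i\le k$. We bound the conditional risk of each horseshoe coordinate on $\mathcal G$ in two ways.

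First, $|w z_i-\theta_i|\le|\theta_i|+w|\zeta_i|$ for $w\in[0,1]$. Treating $|\theta_i|\le1$ and $|\theta_i|>1$ separately, the risk is at most $4\theta_i^2+a(s)$, where

$$a(s)=2\,\mathbb E\big[w_{2s}(1+|\zeta_1|)^2\zeta_1^2\big]\longrightarrow0\quad\text{as }s\to0 .$$

Second, the function $x(1-w_{s/5}(x))$ is bounded (Carvalho et al. [2010], Theorem 3). So for $i\le k$ the risk is at most a finite constant $b(s)$.

Use the first bound where $\tilde\omega_i=0$ and the second elsewhere. The complement of $\mathcal G$ has exponentially small probability and contributes $o(n)$. By (12), the average horseshoe risk is at most

$$C\gamma^2k+n\,a(s)+\nu k\,b(s)+o(n).$$

Choosing $\gamma$, then $s$, then $\nu$ small makes this at most $k/4$.

For the piecewise constant rules, divide $\{1,\dots,k\}$ into $\lfloor k/m\rfloor$ consecutive cells $A$ of a fixed length $m$, discarding the remainder. The variables

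$$\ell_A=\min_{w\in[0,1]}\|w(\tilde\omega_A+\zeta_A)-\tilde\omega_A\|^2$$

are i.i.d. and bounded by $\|\zeta_A\|^2$. By the law of large numbers, $\mathbb E\ell_A/m\to10/11$ as $m\to\infty$. Fix $m$ with $\mathbb E\ell_A\ge0.9m$.

A weight vector with at most $J_n$ pieces is constant on all but at most $J_n$ cells. The sum of $\ell_A$ over those exceptional cells is at most $(J_n\sum_A\ell_A^2)^{1/2}$, which has mean $o(n)$. With $\tilde\omega$ in place of $\theta$, the expected minimal loss is therefore at least $0.9k-o(n)$.

Restoring $\theta$ changes the square root of the loss by at most $\|\theta-\tilde\omega\|$. By (12), the expected minimal loss is at least $3k/4$ for small $\gamma$ and large $n$. The difference between the two risks thus averages at least $k/2$ over $\omega$, so it is at least $k/2$ for some $\omega$. □
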